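# Recommender Systems With Binary Questions in Every Norm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study interactive recommendation with real-valued grades when similarity is measured by an arbitrary norm. Each of $n$ users holds a preference vector in the unit ball of a known norm on $\mathbb R^m$. She truthfully answers adaptively chosen yes/no questions, which may depend on her entire vector. We count questions only, not computation.

The known reduction from real grades to binary ones embeds $L_1$ in the Hamming cube, and general norms have no such embedding. We show that none is needed. Let $D_i$ be the radius of the smallest ball around user $i$ that contains $\alpha n$ users. Given $\alpha$ and $H$, our algorithm reconstructs, with high probability, the vector of every user $i$ to within $O(D_i)+2^{-H}$, where the constant depends on neither the norm, the dimension nor $\alpha$. Each user answers $H\cdot(\frac{m}{\alpha n}+\frac1{\alpha^2})$ questions, up to polylogarithmic factors. The first term is necessary in every norm. We also show that the result fails if users only report grades of single objects, and that it fails if norms are replaced by general metrics.

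## 1. INTRODUCTION

The promise of collaborative filtering is that people with similar taste can share the work of describing it. If a thousand users have nearly the same preferences, each of them should have to supply about a thousandth of the description, even though nobody knows in advance who they are. The theory of interactive recommender systems [12, 6, 5, 1] makes this precise for worst-case preferences.

When grades are binary, "nearly the same" has a natural meaning, namely few disagreements. When grades are real numbers, it has many. One may care about the total discrepancy, the largest discrepancy on any object, or the largest discrepancy in the value of any feasible bundle. If grades form a table of objects against contexts, a matrix norm may be appropriate. In this paper we ask for which of these notions the promise can be kept. If users may be asked general yes/no questions, the answer is that it can be kept for all norms.

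**The model.** There are $n$ users and $m$ objects. User $i$ has a preference vector $x_i\in\mathbb R^m$, and distances are measured by a known norm. The system asks users yes/no questions and posts the answers on a public billboard. The cost is the largest number of questions that any user answers. Given $0<\alpha\le1$, let $D_i$ be the least radius around $x_i$ that contains $\alpha n$ users. The goal is to estimate every $x_i$ to within $O(D_i)$. A community of $\alpha n$ users must convey $\Omega(m)$ bits, so the cost is $\Omega(m/\alpha n)$.

We depart from the usual probe model in one respect: a question may concern the user's whole vector, and not just one grade. This suits settings where preferences are stored on the user's device and disclosure is the scarce resource. For general norms some such departure is necessary (Theorem 5.2).

**Previous work.** Awerbuch et al. [5] reconstruct preferences that $\alpha n$ users share exactly. Alon et al. [1] allow approximate agreement for binary grades under the Hamming distance, and Gilbert et al. [17] tolerate dishonest users. Our starting point is the work of Azar, Nisgav and Patt-Shamir [7] on grades in $[0,1]$ under the $L_1$ distance. When all $D_i\le D$, they obtain error $O(D)$ with $O(\frac1\alpha\lceil\frac mn\rceil\lceil\frac{\log n}{D}\rceil\log^{3.5}(m+n))$ probes per user. They first round grades at random thresholds, which embeds $L_1$ in the Hamming cube and yields a *friends detector*. Each user then fills in her vector from the probes of her friends.

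**Our Contribution.** Both steps of this approach break down for general norms. In $L_\infty$, two users on their own must exchange $\Omega(m/C^2)$ bits to tell distance $D$ from distance $CD$ [8], so no short code fixed in advance detects friends. Moreover, knowing one's friends does not justify copying their grades. Let preferences be $\sqrt m\times\sqrt m$ matrices under the nuclear norm, and let each user deviate from a common matrix by an independent random rank-one sign matrix, scaled to norm $D$. A matrix whose entries are copied from different users is typically at distance $\Theta(m^{1/4}D)$ from all of them.

Nevertheless, we show that one constant approximation factor can be achieved in all norms (Theorem 4.1). For vectors in the unit ball, every user $i$ is reconstructed with high probability to within $O(D_i)+2^{-H}$, using

$$\tilde O\!\left(H\left(\frac1\alpha\left\lceil\frac mn\right\rceil+\min\{\alpha^{-2},\,m^{1/5}\}\right)\right)$$

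questions per user. The algorithm does not know the radii $D_i$, and the vectors of users outside a community are arbitrary. For $m=n$, constant $\alpha$ and inverse-polynomial precision, the cost is polylogarithmic. The bound is optimal up to polylogarithmic factors when $m\ge n/\alpha$, and also when $m\ge n$ and $1/\alpha$ is polylogarithmic (Theorem 5.1). As a consequence we get a friends detector for every norm (Corollary 4.6).

The algorithm treats a set of users as if it were one community and tries to locate it. When this fails, each user is left holding a linear functional that witnesses her distance from the proposed center. The main technical step is to turn these private functionals into a test that rejects a constant fraction of the set and almost no true members, although a functional has $m$ coordinates and a user can post only a few bits.

The linear structure of a norm is essential. There are metrics on $m$-bit strings for which $q$ questions per user give no better than an $\Omega(m/(q+\log(mn)))$ approximation, even when $\alpha=1$ (Theorem 5.3).

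Our results concern the number of questions. The algorithm is sequential, we do not bound its running time, and its approximation constant is very large. Since our questions are more powerful than probes, it does not replace the algorithm of [7] in the probe model. We do not know whether the additive term $\min\{\alpha^{-2},m^{1/5}\}$ is needed.

**Related Work.** Carmel and Patt-Shamir [9] study the interactive model with comparison questions. In distributed mean estimation, Davies et al. [11] obtain error proportional to the distance between the inputs in $L_1$, $L_2$ and $L_\infty$, with at least order $m$ bits per party. Vardhan and Mazumdar [23] design compressors that exploit similarity between inputs, and Lau and Scarlett [19] study one-bit estimation, mainly in one dimension. Estimating a mean by statistical queries is provably hard in many norms [14, 20]. These estimation problems concern a single population. Finding a small cluster among arbitrary points is the subject of list-decodable estimation [10], where points are usually seen in full.

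For general norms, constant-size sketches exist only when the norm has a good embedding [3], and data-dependent partitions give a logarithmic approximation for near neighbor search in the cell-probe model [4]. We know of no published algorithm that reconstructs hidden communities in all norms to a constant factor with few bits per user.

We use several known tools. These are the $\ell$-position of a norm [15, 21], a one-bit form of the hemisphere sampler of [13], and the random-playout potentials of online learning [22]. We also use random projections [18] and low-rank approximation of block averages in the spirit of [16].

**Organization.** Section 2 gives definitions and basic tools. Section 3 treats a single community. Section 4 proves the main result, and Section 5 proves the lower bounds.

## 2. PRELIMINARIES

**Basic concepts and notation.** Fix a norm $\|\cdot\|$ on $\mathbb R^m$ with unit ball $K$ and dual norm $\|\cdot\|_*$. The Euclidean norm is $|\cdot|$, and $g$ denotes a standard Gaussian vector. We write $\operatorname{avg}$ for the average over a finite set, and put $\kappa=\sqrt{\pi/2}$.

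**The recommendation problem statement.** User $i\in\{1,\dots,n\}$ holds $x_i\in K$. The algorithm knows the norm, a parameter $\alpha\in[1/n,1]$ and an integer $H\ge1$. It outputs estimates $\hat x_1,\dots,\hat x_n$. We measure them against

$$D_i=\min\bigl\{D:\ |\{j:\|x_j-x_i\|\le D\}|\ge\alpha n\bigr\}.$$

An input is $(\alpha,D)$-*similar*, in the terminology of [7], if all $D_i\le D$.

**Computational model.** A *question* is a predicate of one user's vector and the current billboard. All random choices and answers are public. A user *posts* a number by answering questions about its binary digits. The *question complexity* is the maximum number of questions put to any user.

Let $\Lambda=\lceil\log_2(4mnH)\rceil$. The notation $\tilde O$ hides a factor $\Lambda^{O(1)}$. An event holds *with high probability* (w.h.p.) if its failure probability, given the past, can be made at most $2^{-c\Lambda}$ for any desired constant $c$ by adjusting constants in the algorithm. We use only $2^{O(\Lambda)}$ such events, so by the union bound we may assume that all of them hold.

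**Choice of coordinates.** We rely on the following theorem, due to Figiel and Tomczak-Jaegermann [15] and Pisier; see [21, Chapters 2–3].

THEOREM 2.1. *There is an absolute constant $C_0$ such that every norm on $\mathbb R^m$ satisfies $\mathbb E\|g\|\cdot\mathbb E\|g\|_*\le C_0m\log(2m)$ after a suitable invertible linear change of coordinates.*

We work in these coordinates, scaled so that the two expectations are equal, and put

$$W=\kappa\,\mathbb E\|g\|=\kappa\,\mathbb E\|g\|_*,\qquad\text{so that}\qquad W^2=O(m\log(2m)).$$

Since $|z|=\kappa\,\mathbb E|\langle g,z\rangle|$, we have $|z|\le W\|z\|$ and $|z|\le W\|z\|_*$. By duality $\|z\|\le W|z|$, and hence $W\ge1$.

For $t>0$ let $Y_t=\{y:\|y\|_*\le1,\ |y|\le1/t\}$. We use the norm

$$\|z\|_{(t)}=\min_h\Bigl(\|z-h\|+\frac{|h|}{t}\Bigr)=\max_{y\in Y_t}\langle y,z\rangle. \tag{1}$$

This is the $K$-functional of interpolation theory, and the equality is the usual duality between sums and intersections. It discounts errors of Euclidean length much smaller than $t$. Always $\|z\|_{(t)}\le\|z\|$, with equality when $t\le1/W$.

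**Rounding a vector to one bit.** Suppose a user holds $u\in\mathbb R^d$ with $|u|\le1$. The system draws a Gaussian $g\in\mathbb R^d$ and a uniform threshold $\xi\in[-1,1]$. The user answers with the sign $s=\operatorname{sign}\langle g,u\rangle\cdot\operatorname{sign}(|u|-\xi)$, where $\operatorname{sign}0=1$. The *rounding* of $u$ is $\hat u=\kappa sg$.

The second factor of $s$ has mean $|u|$, and $\kappa\,\mathbb E[\operatorname{sign}\langle g,u\rangle\, g]=u/|u|$ for $u\neq0$. Hence $\mathbb E\hat u=u$.

Procedure MEAN draws $N$ members of a set $F$ independently and uniformly, and averages the roundings of their vectors. Vectors with a known length bound other than 1 are rescaled first.

LEMMA 2.2. *Let the members of $F$ hold vectors in $\mathbb R^d$ of length at most 1, with average $\bar u$, where $d,|F|\le2^{O(\Lambda)}$. Let $\tilde u$ be the output of* MEAN.

(a) *If $d=m$, then $\mathbb E\|\tilde u-\bar u\|\le2W/\sqrt N$.*

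(b) *For each fixed $z$, w.h.p. $|\langle\tilde u-\bar u,z\rangle|=O(|z|\sqrt{\Lambda/N})$. Also, w.h.p. $|\tilde u-\bar u|=O(\sqrt{d\Lambda/N})$.*

(c) *W.h.p., each member is drawn $O(N/|F|+\Lambda)$ times.*

**Proof:** By symmetrization, $\mathbb E\|\sum_\tau(\hat u_\tau-\bar u)\|\le2\,\mathbb E\|\sum_\tau\varepsilon_\tau\hat u_\tau\|$ for independent random signs $\varepsilon_\tau$. The last sum is distributed as $\kappa\sqrt N g$, which gives (a). Since $|\langle\hat u,z\rangle|=\kappa|\langle g,z\rangle|$, the quantity in (b) is an average of independent centered subgaussian variables with parameter $O(|z|)$. The Euclidean bound follows by letting $z$ range over a basis. Part (c) is the Chernoff bound. ∎

## 3. THE CASE OF A SINGLE COMMUNITY

In this section we describe how a set of users proposes a center. This suffices when all users are close to each other, and it is a subroutine of the general algorithm.

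Points of $K$ may have Euclidean length $W$, so applying Lemma 2.2(a) to them directly would take about $W^4$ questions. Instead we search for a center in the norm $\|\cdot\|_{(t)}$. For $t\ge1$ the subgradients of this norm have length at most 1, and they can be rounded cheaply. What this norm overlooks is a short Euclidean vector, which is again cheap to round. Algorithm 1 has one branch for each of these two tasks.

---

**Algorithm 1** CENTER$(F,t,N)$

*Each $i\in F$ holds $p_i\in K$. If $t<1$, a public point $b$ with $|p_i-b|\le1$ for all $i\in F$ is also given.*

1. If $t\ge1$, define $\Phi_\tau(G)=\mathbb E\|G+2\kappa\sqrt{N-\tau}\,g\|_*$ and set $G_0=0$. For $\tau=1,\dots,N$:
   - (a) Post a subgradient $b_\tau$ of $\Phi_\tau$ at $G_{\tau-1}$.
   - (b) Each $i\in F$ privately picks $y_{i\tau}\in Y_t$ with $\langle y_{i\tau},p_i-b_\tau\rangle=\|p_i-b_\tau\|_{(t)}$.
   - (c) Obtain the rounding $\hat u_\tau$ of $y_{i\tau}$ for a uniformly random $i\in F$. Set $G_\tau=G_{\tau-1}+\hat u_\tau$.

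   Output $b'=\operatorname{avg}_\tau b_\tau$. User $i$ keeps $y_i=\operatorname{avg}_\tau y_{i\tau}$.
2. If $t<1$, apply MEAN with $N$ questions to the vectors $p_i-b$, and add $b$ to the result. Output a point $b'\in K$ nearest to it in $\|\cdot\|$. User $i$ keeps some $y_i\in Y_t$ with $\langle y_i,p_i-b'\rangle=\|p_i-b'\|_{(t)}$.

---

The next lemma makes no assumption that the users are similar.

LEMMA 3.1. *Let $\bar p=\operatorname{avg}_{i\in F}p_i$. Algorithm* CENTER *produces $b'\in K$ and $y_i\in Y_t$ such that*

$$\operatorname{avg}_{i\in F}\|p_i-b'\|_{(t)}\le\operatorname{avg}_{i\in F}\langle y_i,p_i-\bar p\rangle+Z, \tag{2}$$

*where $Z$ is a random variable with $Z\ge-2$ and $\mathbb EZ\le4W/\sqrt N$.*

**Proof:** If $t<1$, take $Z=\|\bar p-b'\|$. Since $\bar p\in K$, moving to a nearest point of $K$ at most doubles the error of MEAN. The claim follows from Lemma 2.2(a).

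Now let $t\ge1$. The function $\Phi_\tau$ is convex and 1-Lipschitz for $\|\cdot\|_*$, so $b_\tau\in K$. Condition on the first $\tau-1$ steps, write $G=G_{\tau-1}$, and let

$$B(w)=\Phi_\tau(G+w)-\Phi_\tau(G)-\langle b_\tau,w\rangle\ge0.$$

Whatever the user answers, $\hat u_\tau=\pm\kappa g$ for a fresh Gaussian $g$. Therefore

$$\begin{aligned}\mathbb EB(\hat u_\tau)&\le\mathbb E[B(\kappa g)+B(-\kappa g)]\\&=2\,\mathbb E\Phi_\tau(G+\kappa g)-2\Phi_\tau(G)\\&\le\mathbb E\Phi_\tau(G+2\kappa g)-\Phi_\tau(G)\\&=\Phi_{\tau-1}(G)-\Phi_\tau(G),\end{aligned}$$

where the second inequality is convexity. Equivalently, the conditional expectation of $\Phi_\tau(G_\tau)-\langle b_\tau,\hat u_\tau\rangle$ is at most $\Phi_{\tau-1}(G_{\tau-1})$. Summing over $\tau$, and using $\langle G_N,\bar p\rangle\le\|G_N\|_*=\Phi_N(G_N)$, we get

$$\mathbb E\sum_\tau\langle\hat u_\tau,\bar p-b_\tau\rangle\le\Phi_0(0)=2W\sqrt N.$$

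Let $Z=\operatorname{avg}_\tau\operatorname{avg}_i\langle y_{i\tau},\bar p-b_\tau\rangle$, which is at least $-2$. The conditional mean of $\hat u_\tau$ is $\operatorname{avg}_iy_{i\tau}$, so $\mathbb EZ\le2W/\sqrt N$. Finally, by convexity,

$$\|p_i-b'\|_{(t)}\le\operatorname{avg}_\tau\langle y_{i\tau},p_i-b_\tau\rangle=\langle y_i,p_i-\bar p\rangle+\operatorname{avg}_\tau\langle y_{i\tau},\bar p-b_\tau\rangle.$$

Averaging over $i$ gives (2). ∎

THEOREM 3.2. *Let $\bar x$ be the average of $x_1,\dots,x_n\in K$. With $2N$ questions, each put to a uniformly random user, one can find $b$ with*

$$\mathbb E\|b-\bar x\|\le\operatorname{avg}_i\|x_i-\bar x\|+8W/\sqrt N.$$

**Proof:** Run CENTER with $t=1$ and $p_i=x_i$. Let $h_i$ attain the minimum in (1) for $x_i-b'$, so that $|h_i|\le2$. Estimate $\operatorname{avg}_ih_i$ by MEAN, and add the estimate to $b'$. The error is at most $\operatorname{avg}_i\|x_i-b'\|_{(1)}$ plus the error of MEAN. Apply Lemmas 3.1 and 2.2(a). ∎

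## 4. THE GENERAL CASE

We now allow a community to be a small minority. The average user may then be far from everyone, and the answers of outsiders may cancel those of the community.

We single out a community by choosing a random *leader* $\ell$. She cannot afford to describe her vector, but she can say whether a proposed center is good. We keep a set $F$ of candidates that contains her friends, and run CENTER on it. If she rejects the result, we use (2) to remove a constant fraction of $F$.

To see how, consider the matrix $M_{ij}=\langle y_i,p_j-b\rangle$, for a public point $b$. If the center is bad for most of $F$, then (2) says that the diagonal of $M$ is noticeably larger on average than $M$ as a whole. On the other hand, the column of a friend is entrywise close to the column of $\ell$. So if each user $i$ knew the single entry $M_{i\ell}$, many outsiders would be exposed. Section 4.1 shows how to provide these entries.

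**High-level algorithm.**

1. Choose random leaders.
2. For each leader, halve the uncertainty about her vector $H$ times. A halving consists of ten *phases*, which lower the parameter $t$ from $W$ to $1/W$. A phase alternates between proposing centers and removing outsiders.
3. Let each user name the closest of the points found.

To balance the work, users who have answered too many questions are set aside, and Steps 1–2 are repeated on them.

THEOREM 4.1. *There is an absolute constant $C$ with the following property. For every norm on $\mathbb R^m$, every $\alpha\in[1/n,1]$ and every integer $H\ge1$, there is an algorithm with question complexity*

$$\tilde O\!\left(H\left(\frac1\alpha\left\lceil\frac mn\right\rceil+\min\{\alpha^{-2},\,m^{1/5}\}\right)\right)$$

*that, for all $x_1,\dots,x_n\in K$, with probability at least $1-1/(4mn)$, outputs estimates with $\|\hat x_i-x_i\|\le CD_i+2^{-H}$ for all $i$.*

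### 4.1 Estimating the column of the leader

This subsection does not involve the norm. Each $i\in F$ holds a vector $y_i$ with $|y_i|\le1$. Each $j\in F\cup\{\ell\}$ holds a vector $h_j$ with $|h_j|\le\gamma$, where $\gamma\ge1$. The entries $M_{ij}=\langle y_i,h_j\rangle$ lie in $[-2,2]$. For any matrix $M$ we write $M(I,T)$ for its average over rows $I$ and columns $T$, and we identify an index with a singleton.

Let $\sigma\in(0,\frac12)$ be a constant, let $\omega=2\sigma$, and let $\beta\in(0,1)$. We assume $\gamma,1/\beta\le2^{O(\Lambda)}$. A member $j\in F$ is *close* if $|M_{ij}-M_{i\ell}|\le\sigma$ for all $i\in F$.

The leader could post a random projection of $h_\ell$, but this takes about $\gamma^2$ bits, and $\gamma$ will be a power of $m$. Algorithm 2 looks instead for a large set $G$ of users whose average column can stand in for hers. That average can be posted jointly by the members of $G$.

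---

**Algorithm 2** COLUMN$(F,\ell,\sigma,\beta)$

1. Post a matrix $\Pi$ with $d=\Theta(\gamma^2\Lambda)$ rows and independent $N(0,1/d)$ entries. Put $y_i'=\Pi y_i$, $h_j'=\Pi h_j$ and $M'_{ij}=\langle y_i',h_j'\rangle$.
2. If $\gamma\le1/\beta$, the leader posts $\theta$ with $|\theta-h'_\ell|\le\sigma$. Go to Step 7.
3. Form a *panel* of $n_0=\Theta(\gamma^8\Lambda^3)$ seats, each filled by an independent uniform member of $F$. In Steps 4–6, seats act as distinct users. A set of seats is *large* if it has at least $\beta n_0/4$ elements.
4. Compute a public matrix $\tilde M$ with $|\tilde M(I,T)-M'(I,T)|\le\omega$ for all large $I,T$ (Lemma 4.2).
5. Let $G$ be the whole panel. While there are a large $I$ and a large $T\subseteq G$ with $|\tilde M(I,T)-\tilde M(I,G)|>14\omega$:
   - (a) Estimate $\operatorname{avg}_{i\in I}y_i'$ by MEAN with $O(\gamma^2\Lambda)$ questions. Using it, each $j\in G\cup\{\ell\}$ posts $f_j$ with $|f_j-M'(I,j)|\le\omega$.
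   - (b) Remove from $G$ all $j$ with $|f_j-f_\ell|>3\omega$.
6. If $G$ is not large, set $\theta=0$. Otherwise estimate $\operatorname{avg}_{j\in G}h_j'$ to Euclidean accuracy $\omega/4$ by MEAN, with $O(d\gamma^2\Lambda)$ questions. Let $\theta$ be a point of the grid $\frac{\omega}{2\sqrt d}\mathbb Z^d$ nearest to the estimate.
7. Each $i\in F$ privately computes $z_i=\langle y_i',\theta\rangle$.

---

For fixed vectors $u,v$ and $\varepsilon\in(0,1)$, a Gaussian projection satisfies $|\langle\Pi u,\Pi v\rangle-\langle u,v\rangle|\le\varepsilon|u||v|$ except with probability $4e^{-\Omega(\varepsilon^2d)}$. This is the inner-product form of the Johnson–Lindenstrauss lemma [18]. Taking $\varepsilon=\sigma/(2\gamma)$, we get that w.h.p., for all $i,j$,

$$|M'_{ij}-M_{ij}|\le\sigma/2,\qquad|M'_{ij}|\le3,\qquad|y_i'|\le2,\qquad|h_j'|\le2\gamma. \tag{3}$$

The accuracies stated in Steps 5a and 6 then hold w.h.p. by Lemma 2.2(b).

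We first implement Step 4. Because the entries of $M'$ are bounded, its block averages are captured by a number of directions that does not depend on $\gamma$.

LEMMA 4.2. *If $\gamma>1/\beta$, then Step 4 can be carried out w.h.p. with $O(\Lambda/\beta^2)$ questions per seat.*

**Proof:** All averages here are over the panel unless stated otherwise. Let $\Sigma=\operatorname{avg}_jh_j'h_j'^{\top}$. View its terms as vectors of dimension $d^2$ and length at most $4\gamma^2$. By Lemma 2.2(b), $O(d^2\gamma^4\Lambda)=O(n_0)$ questions give a symmetric estimate of $\Sigma$ with error at most 1 in operator norm. Adding $2\,\mathrm{Id}$ gives a public matrix $\hat\Sigma$ with

$$\Sigma+\mathrm{Id}\preceq\hat\Sigma\preceq\Sigma+3\,\mathrm{Id}.$$

Put $u_i=\hat\Sigma^{1/2}y_i'$ and $v_j=\hat\Sigma^{-1/2}h_j'$. Then $\langle u_i,v_j\rangle=M'_{ij}$ and $|v_j|\le2\gamma$. Moreover,

$$\operatorname{avg}_jv_jv_j^\top\preceq\mathrm{Id},\qquad|u_i|^2\le\operatorname{avg}_j(M'_{ij})^2+3|y_i'|^2\le21.$$

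Let $\beta_0=\beta/4$, $\eta=(\omega\beta_0)^2/12$ and $\Gamma=\operatorname{avg}_iu_iu_i^\top$. In the same way, obtain a symmetric $\hat\Gamma$ within $\eta$ of $\Gamma$ in operator norm. This takes $O(d^2\Lambda/\eta^2)=O(n_0)$ questions, since $1/\beta<\gamma$.

Let $\pi$ be the orthogonal projection onto the span of the eigenvectors of $\hat\Gamma$ with eigenvalue above $2\eta$. Each such unit eigenvector $w$ has $w^\top\Gamma w>\eta$, and $\operatorname{tr}\Gamma\le21$. So $\pi$ has rank at most $21/\eta=O(\beta^{-2})$. Each unit vector $w\in\ker\pi$ has $w^\top\Gamma w\le3\eta$.

Let $I,T$ be large, and let $\bar u,\bar v$ be the averages of $u_i$ over $I$ and of $v_j$ over $T$. For every unit $w$,

$$\langle w,\bar u\rangle^2\le\operatorname{avg}_{i\in I}\langle w,u_i\rangle^2\le w^\top\Gamma w/\beta_0.$$

Hence $|\bar u-\pi\bar u|\le\sqrt{3\eta/\beta_0}$. Likewise $|\bar v|\le1/\sqrt{\beta_0}$. It follows that

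$$|M'(I,T)-\langle\pi\bar u,\pi\bar v\rangle|\le\sqrt{3\eta}/\beta_0=\omega/2.$$

Each seat $i$ now posts the coordinates of $\pi u_i$ and $\pi v_i$ in an orthonormal basis of the range of $\pi$. With $O(\Lambda)$ bits per coordinate, all products $\langle\pi u_i,\pi v_j\rangle$ are determined to within $\omega/2$. These approximations form $\tilde M$. By Lemma 2.2(c), the two calls to MEAN add $O(\Lambda)$ questions per seat. ∎

LEMMA 4.3. *The following hold w.h.p. for Algorithm* COLUMN.

(a) *It asks $\tilde O(\gamma^{10})$ questions in total. Each member of $F$ answers $\tilde O(\gamma^{10}/|F|+\min\{\beta^{-2},\gamma^2\})$ questions, and the leader, in that role, answers $\tilde O(\min\{\beta^{-2},\gamma^2\})$.*

(b) *If at least $\beta|F|$ members are close, then $|z_i-M_{i\ell}|\le40\sigma$ for all but at most $\beta|F|$ members $i$.*

**Proof:** If $\gamma\le1/\beta$, the leader posts $O(d\Lambda)=\tilde O(\gamma^2)$ bits, and (b) follows from (3). So assume $\gamma>1/\beta$.

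(a) We claim that each iteration of Step 5 removes at least $\omega\beta n_0/24$ seats. A seat $j$ that stays has $|M'(I,j)-M'(I,\ell)|\le5\omega$, and for any seat this difference is at most 6. If the claim failed, the removed seats would be less than an $\omega/6$ fraction of both $T$ and $G$. Then $M'(I,T)$ and $M'(I,G)$ would both be within $6\omega$ of $M'(I,\ell)$. This gives $|\tilde M(I,T)-\tilde M(I,G)|\le14\omega$, contrary to the loop condition.

So there are $O(1/\beta)$ iterations, in each of which the leader posts $O(1)$ bits. A large set has $\Omega(\gamma^7\Lambda^3)$ seats, so each call to MEAN in Steps 5–6 costs $O(\Lambda)$ questions per seat. Together with Lemma 4.2, a seat answers $O(\Lambda/\beta^2)$ questions. Each user holds $O(n_0/|F|+\Lambda)$ seats. Since $\beta^{-2}<\gamma^2$, part (a) follows.

(b) Let $S$ be the set of seats held by close members. By the Chernoff bound, $S$ is large w.h.p. By (3), we have $|M'_{ij}-M'_{i\ell}|\le\omega$ for all $j\in S$ and all $i$. So no seat of $S$ is ever removed, and $G$ stays large.

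When the loop ends, its condition fails for $T=S$. Thus for every large $I$,

$$|M'(I,\ell)-M'(I,G)|\le\omega+|M'(I,S)-M'(I,G)|\le17\omega.$$

Hence the seats $i$ with $M'_{i\ell}-M'(i,G)>17\omega$ do not form a large set. Neither do those for which this difference is below $-17\omega$.

Call $i$ *bad for $\theta$* if $|\langle y_i',\theta-h'_\ell\rangle|>18\omega$. The computed $\theta$ is within $\omega/2$ of $\operatorname{avg}_{j\in G}h_j'$, so fewer than $\beta n_0/2$ seats are bad for it.

It remains to pass from the panel to $F$. The vector $\theta$ is one of $2^{O(d\Lambda)}$ grid points of length at most $2\gamma+1$. Fix such a point for which more than $\beta|F|$ members of $F$ are bad. The probability that fewer than $\beta n_0/2$ seats are bad for it is at most $e^{-\beta n_0/8}$. Since $\beta n_0=\Omega(\gamma^7\Lambda^3)$ and $d\Lambda=O(\gamma^2\Lambda^2)$, a union bound excludes all such points w.h.p.

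Therefore at most $\beta|F|$ members are bad for $\theta$. Every other member has $|z_i-M_{i\ell}|\le18\omega+\sigma/2\le40\sigma$. ∎

### 4.2 Locating a leader

We describe the *run* of a leader $\ell$. It draws its participants from a set $P$ of users. During the run some users may become *exhausted*, by a rule given in Section 4.3, and they then take no further part except as leader. Put

$$k=\frac{\alpha n}{\Lambda},\qquad\gamma=W^{1/5},\qquad t_a=W\gamma^{-a},\qquad s_a=\frac{500^{a-10}}{4}\qquad(0\le a\le10).$$

The run maintains a public point $c$ and a radius $R$ with $\|x_\ell-c\|\le R$. Initially $c=0$ and $R=1$. To halve $R$, users work with the scaled vectors $w_i=(x_i-c)/(2R)$, so $\|w_\ell\|\le\frac12$. User $i$ is a *friend* if $\|w_i-w_\ell\|\le s_0$.

A halving consists of phases $a=0,\dots,9$. Phase $a$ starts with a public point $b\in K$ and a point $p_\ell$, known to the leader, such that

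$$\|p_\ell-w_\ell\|\le s_a,\qquad|p_\ell-b|\le t_a. \tag{4}$$

Note that (4) implies $p_\ell\in K$. For $a=0$ we take $b=0$ and $p_\ell=w_\ell$.

---

**Algorithm 3** PHASE$(\ell,a,b)$

*Let $\sigma=4s_a$, $t=t_{a+1}$ and $\beta=\sigma k/(2n)$.*

1. Each unexhausted $i\in P$ says whether there is a point $p_i\in K$ with $\|p_i-w_i\|\le2s_a$ and $|p_i-b|\le t_a$. If so, she privately fixes one and joins $F$. The leader uses her point $p_\ell$.
2. Make up to $\Theta(\Lambda/\sigma^2)$ *attempts*, each as follows.
   - (a) Remove exhausted users from $F$. If $|F|<k/2$, fail.
   - (b) Run CENTER$(F,t,\lceil64W^2/\sigma^2\rceil)$, obtaining $b'$ and the $y_i$. Let $e_i=\|p_i-b'\|_{(t)}$. If the leader reports $e_\ell\le120\sigma$, return $b'$.
   - (c) Let $M_{ij}=\langle y_i,p_j-b\rangle$. Apply MEAN to the vectors $ty_i$ with $O(\gamma^2\Lambda)$ questions. Each $j\in F\cup\{\ell\}$ computes $f_j$ with $|f_j-M(F,j)|\le\sigma$, and the leader posts $f_\ell$.
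   - (d) Run COLUMN$(F,\ell,\sigma,\beta)$ on the vectors $ty_i$ and $(p_j-b)/t$, obtaining the $z_i$.
   - (e) Each $i\in F$ says whether she passes all three tests
     $$\text{(T1)}\ \ e_i>119\sigma,\qquad\text{(T2)}\ \ f_i\ge f_\ell-3\sigma,\qquad\text{(T3)}\ \ M_{ii}\le z_i+41\sigma.$$
     Let $F'$ be the set of those who do. If $|F'|\le(1-\sigma)|F|$, replace $F$ by $F'$.
3. Fail.

---

The subroutines are used within their assumptions. If $t<1$ then $a\ge5$, so $|p_i-b|\le t_a\le1$, as CENTER requires. We have $|ty_i|\le1$ and $|(p_j-b)/t|\le\gamma$. Also $|M_{ij}|\le2$, because $p_j,b\in K$ and $\|y_i\|_*\le1$. Finally, $\sigma\le1/500$ is one of ten absolute constants.

Suppose the phase returns $b'$, and let $h$ attain the minimum in (1) for $p_\ell-b'$. Then

$$\|b'+h-w_\ell\|\le s_a+120\sigma\le s_{a+1},\qquad|h|\le120\sigma t\le t_{a+1}.$$

So the points $b'$ and $b'+h$ satisfy (4) for the next phase. In phase 9 we have $t=1/W$, so $\|\cdot\|_{(t)}=\|\cdot\|$ and $\|w_\ell-b'\|\le s_{10}=\frac14$. We then replace $(c,R)$ by $(c+2Rb',R/2)$, which preserves $\|x_\ell-c\|\le R$. The run ends after $H$ halvings or at the first failed phase, and outputs its current $c$.

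We first analyze a single attempt. Call it *lucky* if the variable $Z$ of Lemma 3.1 is at most $\sigma$.

LEMMA 4.4. *Consider an attempt that reaches Step 2e, in which $F$ contains at least $\beta|F|$ friends. W.h.p., at most $\beta|F|$ friends fail the tests, and if the attempt is lucky then $|F'|\le(1-\sigma)|F|$.*

**Proof:** A friend $j\in F$ has $\|p_j-p_\ell\|\le2s_a+s_0+s_a\le\sigma$. So $|M_{ij}-M_{i\ell}|\le\sigma$ for all $i$, which means that $j$ is close. By Lemma 4.3(b), $|z_i-M_{i\ell}|\le40\sigma$ outside a set $X$ of at most $\beta|F|$ users.

A friend $j$ passes (T1), because $e_j\ge e_\ell-\sigma>119\sigma$. She passes (T2), because $|M(F,j)-M(F,\ell)|\le\sigma$. If $j\notin X$ she passes (T3), because $M_{jj}\le M_{j\ell}+\sigma$. This proves the first claim.

Now suppose the attempt is lucky and $|F'|>(1-\sigma)|F|$. By (T1),

$$\operatorname{avg}_{i\in F}e_i>(1-\sigma)119\sigma>118\sigma.$$

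By (T2), each $j\in F'$ has $M(F,j)\ge M(F,\ell)-5\sigma$. Entries of $M$ differ by at most 4, so

$$M(F,F)\ge M(F,\ell)-9\sigma.$$

By (T3), each $i\in F'\setminus X$ has $M_{ii}\le M_{i\ell}+81\sigma$. The other users are at most a $\sigma+\beta\le2\sigma$ fraction of $F$, so

$$\operatorname{avg}_{i\in F}M_{ii}\le M(F,\ell)+89\sigma.$$

Inequality (2) now gives

$$\operatorname{avg}_{i\in F}e_i\le\operatorname{avg}_{i\in F}M_{ii}-M(F,F)+Z\le99\sigma,$$

a contradiction. ∎

Put $\mu=\min\{\alpha^{-2},m^{1/5}\}$.

LEMMA 4.5. *The following hold w.h.p. for the run of $\ell$.*

(a) *It asks at most $q_0=\tilde O(H(m+n))$ questions in total. A member of $F$ answers $\tilde O(m/k+\mu)$ questions in any one attempt. The leader, in that role, answers $\tilde O(H\mu)$ questions in the whole run.*

(b) *For every $D\ge0$, if at least $k$ users of $P$ are within distance $D$ of $x_\ell$ and are still unexhausted when the run ends, then the output satisfies $\|x_\ell-c\|\le\max\{2^{-H},D/(2s_0)\}$.*

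**Proof:** (a) There are $O(H\Lambda)$ attempts. We have $\gamma^{10}=W^2=\tilde O(m)$ and $1/\beta=O(\Lambda/\alpha)$, and $|F|\ge k/2$ whenever an attempt asks questions. The bounds follow from Lemmas 2.2(c) and 4.3(a). Steps 1 and 2e add at most $n$ questions each time they are executed.

(b) In every attempt, $Z\ge-2$ and $\mathbb EZ\le\sigma/2$ given the past. By Markov's inequality applied to $Z+2$, the attempt is lucky with conditional probability at least

$$1-\frac{2+\sigma/2}{2+\sigma}\ge\frac\sigma6.$$

So w.h.p. every phase that uses up all its attempts has more than $(\ln n)/\sigma$ lucky ones. Neither this event nor those of Lemma 4.4 refers to $D$ or to who will become exhausted. Once they hold, the rest of the argument is deterministic.

Let $S$ be the set of users in the statement, and consider a phase with $R\ge D/(2s_0)$. All members of $S$ are friends. They all join $F$ in Step 1, since by (4) the point $p_\ell$ satisfies the conditions there. None of them is removed in Step 2a.

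We claim that $|S\cap F|\ge k/2$ throughout the phase. As long as this holds, Lemma 4.4 applies, because $k/2\ge\beta|F|$. Each replacement of $F$ by $F'$ then loses at most $\beta|F|$ members of $S$ and multiplies $|F|$ by at most $1-\sigma$. The total loss is at most $\beta n/\sigma=k/2$, which proves the claim by induction.

Thus the phase does not fail in Step 2a. If it reached Step 3, then by Lemma 4.4 there would have been more than $(\ln n)/\sigma$ replacements, and $F$ would be empty. So every phase with $R\ge D/(2s_0)$ succeeds. The run therefore ends with $R=2^{-H}$ or with $R<D/(2s_0)$. ∎

### 4.3 Reconstructing the preference vectors

About $1/\alpha$ leaders are needed to hit all communities. The same few users could be asked to work for all of them, which would cost another factor of $1/\alpha$. Algorithm 4 prevents this by a quota. Users who exceed it may leave their own community short of members, so they are served again in a later pass.

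---

**Algorithm 4** RECONSTRUCT$(\alpha,H)$

1. Let $P$ be the set of all users. While $|P|\ge k$, perform a *pass*:
   - (a) Draw $\lambda=\Theta(\Lambda|P|/k)$ users from $P$, independently and uniformly. Set $Q=2\lambda q_0/|P|$.
   - (b) Execute the run of each distinct user drawn, one after another, and post the outputs. A user becomes *exhausted* once she has answered more than $Q$ questions in this pass, not counting those answered as leader.
   - (c) Replace $P$ by the set of exhausted users, and reset the counts.
2. Each user $i$ names a posted output nearest to $x_i$. This point is $\hat x_i$.

---

**Proof of Theorem 4.1:** By Lemma 4.5(a), a pass asks at most $\lambda q_0=Q|P|/2$ questions. So at most half of $P$ becomes exhausted, and there are at most $\log_2n+1\le\Lambda-1$ passes.

*Accuracy.* Fix a user $i$, and let $B_i$ be the set of users within distance $D_i$ of $x_i$. Then $|B_i|\ge\alpha n=\Lambda k$. W.h.p., every pass that starts with $|B_i\cap P|\ge k$ draws a leader from $B_i$.

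Every member of $B_i$ either ends some pass unexhausted while in $P$, or belongs to the final set $P$, which has fewer than $k$ users. Hence in some pass at least $k$ members of $B_i\cap P$ are never exhausted. That pass has a leader $\ell\in B_i$, and these members are all within $2D_i$ of $x_\ell$. By Lemma 4.5(b), her run outputs a point within $\max\{2^{-H},D_i/s_0\}$ of $x_\ell$. Therefore

$$\|\hat x_i-x_i\|\le(1+1/s_0)D_i+2^{-H}.$$

*Complexity.* We have

$$Q=O(\Lambda q_0/k)=\tilde O\!\left(\frac{H(m+n)}{\alpha n}\right).$$

In one pass a user exceeds $Q$ by at most the cost of one attempt, which is $\tilde O(m/k+\mu)$. She also leads at most one run, at cost $\tilde O(H\mu)$. There are fewer than $\Lambda$ passes. Step 2 costs $O(\Lambda)$ questions per user, since at most $n\Lambda$ outputs are posted. The sum is the stated bound.

All of this holds unless one of $2^{O(\Lambda)}$ high-probability events fails. We choose the constants so that this has probability at most $2^{-\Lambda}\le1/(4mn)$. To make the question bound hold always, the algorithm stops if some user is about to exceed it. ∎

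Following [7], a $(D,D')$-*friends detector* is a predicate on pairs of users that accepts pairs at distance at most $D$ and rejects pairs at distance more than $D'$.

COROLLARY 4.6. *For every norm and every given $D\in(0,\frac12]$, on $(\alpha,D)$-similar inputs in $K$, a $(D,(4C+5)D)$-friends detector can be computed with the success probability and question complexity of Theorem 4.1, where $H=\lceil\log_2(1/D)\rceil$.*

**Proof:** Every estimate has error at most $(C+1)D$. Accept $(i,j)$ if and only if $\|\hat x_i-\hat x_j\|\le(2C+3)D$. ∎

## 5. LOWER BOUNDS

We show that the leading term of Theorem 4.1 is necessary, and that the theorem extends neither to single-object probes nor to general metrics. The first bound is the standard counting argument.

THEOREM 5.1. *Fix any norm, and let $H\ge3$. Suppose that on every input in $K$ with all $D_i=0$, an algorithm estimates all vectors to within $2^{-H}$ with probability at least $\frac12$. Then its question complexity is $q=\Omega(Hm/(\alpha n))$.*

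**Proof:** By comparing volumes, $K$ contains at least $2^{(H-1)m}$ points at pairwise distances greater than $2^{1-H}$. Split the users into $r=\lfloor n/\lceil\alpha n\rceil\rfloor\ge1/(4\alpha)$ groups of size at least $\alpha n$. Give each group one of these points, independently and uniformly.

For fixed random choices, the algorithm has at most $2^{nq}$ transcripts, and each is correct for at most one input. So $nq\ge(H-1)mr-1$. ∎

THEOREM 5.2. *For all $n\ge1$, $m\ge2$ and $\varepsilon\in(0,1)$ there is a norm on $\mathbb R^m$ with the following property. Suppose an algorithm learns about the input only by adaptively reading exact grades, at most $m-1$ from each user. Then on some input in $K$ with all pairwise distances at most $\varepsilon$, it has $\|\hat x_1-x_1\|\ge1$ with probability at least $0.4$.*

**Proof:** Choose $\theta\in\{-1,1\}$ uniformly. Independently for each user, draw $m$ independent Gaussian grades with mean 0 and variance $V=50mn$, conditioned on their sum being $\theta$. Let

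$$\|x\|=\max\Bigl\{\Bigl|\sum_jx(j)\Bigr|,\ \delta\max_j|x(j)|\Bigr\}.$$

For small enough $\delta>0$, with probability at least $0.95$ all grades are at most $\varepsilon/(2\delta)$ in absolute value. The input then lies in $K$ and has diameter at most $\varepsilon$.

Suppose a user has $r\ge2$ unread grades, and her read grades sum to $w$. The next grade read is Gaussian with mean $(\theta-w)/r$ and variance $V(1-1/r)\ge V/2$. The Kullback–Leibler divergence between its laws for the two values of $\theta$ is at most $1/V$.

By the chain rule and Pinsker's inequality, the two transcript distributions are within $0.1$ in total variation. So with probability at least $0.45$, the coordinates of $\hat x_1$ have a sum whose product with $\theta$ is nonpositive. The error is then at least 1. Discarding the invalid inputs leaves probability at least $0.4$. ∎

THEOREM 5.3. *For all $n,q\ge1$ and $m\ge4$, let $s=q+\lceil\log_2(200n^2(m+1))\rceil$. There is a metric on $\{0,1\}^m$, of diameter at most $m$, with the following property. Every algorithm with question complexity $q$ has an input with all pairwise distances at most 2 on which, with probability at least $0.8$, its estimate of $x_1$ errs by at least $r=\lfloor(m-4)/(s+1)\rfloor$.*

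**Proof:** We use a random Cayley graph, as in [2]. By Hoeffding's inequality and a union bound, there is a multiset $S$ of $2^s$ elements of $\mathbb F_2^m$ on which every nontrivial character has average at most $\varepsilon=\sqrt{2(m+1)/2^s}$ in absolute value. Take the path metric of the Cayley graph generated by $S$, truncated at $m$.

Choose $c\in\mathbb F_2^m$ uniformly. In the *planted* distribution, $x_i=c+z_i$ for independent uniform $z_i\in S$. In the *null* distribution, the $x_i$ are uniform, mutually independent and independent of $c$. Fix the random choices of the algorithm.

The inputs that produce a given transcript form a product $A_1\times\dots\times A_n$. Let $a_i=|A_i|/2^m$. The likelihood ratio, planted to null, of $c$ together with this transcript is $\prod_i\rho_i$, where

$$\rho_i=\Pr_{z\in S}[c+z\in A_i]/a_i.$$

By Parseval's identity, $\mathbb E_c(\rho_i-1)^2\le\varepsilon^2/a_i$.

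Under the null distribution, $c$ is independent of the transcript. Also, once the other users' inputs are fixed, the possible sets $A_i$ partition $\mathbb F_2^m$ into at most $2^q$ parts. By Cauchy–Schwarz, $\mathbb E_{\rm null}\,a_i^{-1/2}\le2^{q/2}$. The total variation distance between the two joint laws of $c$ and the transcript is therefore

$$\mathbb E_{\rm null}\Bigl(1-\prod_i\rho_i\Bigr)_+\le\sum_i\mathbb E_{\rm null}|1-\rho_i|\le n\varepsilon2^{q/2}\le0.1.$$

A ball of radius $r$ has at most $(2^s+1)^r\le2^{m-4}$ points. So $\hat x_1$ is within $r$ of $c$ with probability at most $1/16$ under the null distribution, and with probability less than $0.2$ under the planted one. Otherwise it is at distance at least $r+1$ from $c$, and hence at least $r$ from $x_1$. ∎
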